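# Tilt-independent aerial control of a ground formation: exact Euclidean shape by static feedback to spinning robots

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study unicycle robots on flat ground that must form a prescribed Euclidean shape under the command of several aerial cameras. Each camera sees the positions and headings of part of the team through an unknown perspective map. Its tilt, position and calibration may change arbitrarily at every instant, so no image can certify the shape. We show that a memoryless, time-invariant feedback nevertheless attains the exact shape, exponentially and without collisions. We assume that each camera sees a fixed set of at least five robots, that the shapes of these sets determine the shape of the team, and that commands are executed exactly. Convergence is semiglobal: the gains can be chosen to cover any compact subset of an open set of initial poses of full measure. The robots stop translating but keep turning in place, and we prove that under such sensing no controller can hold the shape stably unless at least two robots keep turning. The result follows from a transfer theorem for smooth, exponentially stabilizing shape controllers designed for ideal downward-facing cameras.

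## I. Introduction

Aranda, Mezouar, López-Nicolás and Sagüés [1], building on [2], showed how uncalibrated cameras with partial views can steer sensorless ground robots to a desired shape. Their method needs every camera to point straight down. Each image is then a similar copy of the ground, so the shape can be read from it. They list loss of this alignment among the limitations of the method, and suggest image rectification [3] as a mitigation.

The difficulty is one of information. A tilted, uncalibrated camera sees the ground only up to a homography, and cannot tell a square from any other convex quadrilateral. Hespanha, Dodds, Hager and Morse [4] made this principle precise for uncalibrated stereo systems: only projectively invariant tasks can be verified from the images. It is natural to infer that a Euclidean formation requires calibration, knowledge of the camera attitude, or an estimator that acquires them. We prove that it requires none of these.

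**Properties of the proposed scheme:** The metric information comes from the robots' turning rates. All robots spin. For selected pairs, a camera checks whether the two robots point to the same side of the line joining them. This bit does not depend on the camera, and it suffices to lock the headings at known relative angles, up to a small periodic ripple. Five locked headings let a camera rectify its current image by solving a linear system. The ripple along the desired motion is known in advance and is cancelled exactly.

**Related literature on uncalibrated control:** Formation control and localization without a global frame generally start from Euclidean measurements in local frames, such as relative positions, bearings or angles [5]–[8]. Visual servoing of mobile robots with uncalibrated external cameras usually assumes fixed cameras [9]–[11]. Self-calibration from a planar scene needs assumptions on the intrinsic parameters and several views [12]. We know of no earlier static law that attains a Euclidean shape under arbitrary time-varying homographies.

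Several ingredients are classical. Rectification from known angles appears in [13], and our linear system is the resection of a one-dimensional projective camera, a model studied in [14]. The heading law is an exclusive-or phase detector [15], and converting angles into durations is the lighthouse principle [16]. Periodic turning combined with averaging is used for unicycle formations in [17]. Memoryless one-bit feedback is used for aggregation in [18].

**Statement of contributions:**

- Theorem 2 removes the downward-facing assumption of [1], semiglobally, for fixed views of at least five robots. It allows every pattern of overlaps for which correct partial shapes imply a correct shape, and every template with distinct points.
- Theorem 1 transfers to arbitrary perspective cameras any smooth, exponentially stabilizing law in which each camera responds to the shape of its view and is silent when that shape is correct. Trajectories that avoid an explicit algebraic set are reproduced to any accuracy, and the final shape is exact.
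- Proposition 1 treats switching views near the target. Proposition 2 shows that persistent turning and heading measurements are both necessary, even for centralized controllers with memory.

## II. System model and operating assumptions

**Task:** Robot $i\in\{1,\dots,n\}$ has position $x_i\in\mathbb C$ and heading $\theta_i$. The template $q\in\mathbb C^n$ has distinct entries. The positions must converge to a point of
$$\mathcal T=\{aq+b\mathbf 1:\ a,b\in\mathbb C,\ a\ne0\}.$$
Let $\Pi$ be the orthogonal projector onto $\operatorname{span}_{\mathbb C}(\mathbf 1,q)$. The distance from $x$ to $\mathcal T$ is $\xi(x)=|x-\Pi x|$.

**Vehicle dynamics:** The robots are points that obey $\dot x_i=v_ie^{\mathrm i\theta_i}$ and $\dot\theta_i=\omega_i$.

**Perception:** Represent a pose by its point and its oriented heading line,
$$X_i=(\operatorname{Re}x_i,\operatorname{Im}x_i,1)^T,\qquad \ell_i=\big(-\sin\theta_i,\ \cos\theta_i,\ -\operatorname{Im}(e^{-\mathrm i\theta_i}x_i)\big)^T .$$
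A real $3\times3$ matrix $H$ is *admissible* for a list of poses if $\det H>0$ and every $HX_i$ has a positive third entry. It maps the list to the poses whose vectors are positive multiples of $HX_i$ and $H^{-T}\ell_i$. We call the two lists *equivalent*; this is an equivalence relation.

Camera $j\in\{1,\dots,m\}$ measures the image of the labelled poses of a set $S_j$ under an unknown admissible matrix $H_j(t)$. Once the handedness of the image axes is fixed, this covers every pinhole camera above the ground with those robots in front of it. We assume no bound on $H_j(t)$ and no regularity in $t$.

**Topology:** The sets $S_j$ are fixed, except in Section V-A. Let $P_j$ be the orthogonal projector onto the vectors supported on $S_j$ and orthogonal to $\mathbf 1$ and $q$. Thus $P_jx$ is the residual of the least-squares similarity used in [1]. We assume:

- **C1:** $|S_j|\ge5$ for every $j$.
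- **C2:** $\bigcap_j\ker P_j=\operatorname{span}_{\mathbb C}(\mathbf 1,q)$.

C2 says that the partial shapes determine the whole shape. It follows from conditions TC1–TC2 of [1], which ask that the views cover the team and be connected through overlaps of at least two robots. Indeed, two complex affine functions that agree at two points coincide.

C2 also makes the co-visibility graph of the robots connected, since the indicator of a component lies in every $\ker P_j$. Fix a spanning tree of this graph with root $1$, and write $p(k)$ for the parent of $k$. Assign each tree edge to one camera that sees both ends.

**Communications and control:** Each camera computes commands from its current image and from data fixed at design time. Each robot adds the commands it receives to a constant unit spin. There are no clocks, internal states or messages between cameras. Our feedback is bounded and measurable, so Filippov solutions exist [19]. The results hold for all such solutions.

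## III. Heading-based image rectification

Choose offsets $\beta\in\mathbb R^n$ with $\delta_k:=\beta_k-\beta_{p(k)}\in(0,\pi)$, and choose five robots $B_j\subseteq S_j$ for each camera. In this section an image consists of the positions in $S_j$ and the headings in $B_j$.

Let $\Sigma_j$ be the unit sphere of zero-mean vectors in $\mathbb C^{S_j}$. Write $[x]_j\in\Sigma_j$ for the restriction of $x$ to $S_j$, centered and scaled. Define the quadratic form
$$Q_j(d)=\det\big[\,d_i\cos\beta_i,\ \ d_i\sin\beta_i,\ \ 1,\ \ \cos2\beta_i,\ \ \sin2\beta_i\,\big]_{i\in B_j}. \tag{1}$$
With products taken entrywise, set
$$D_j(y)=Q_j\big(\operatorname{Im}(e^{-\mathrm i\beta}y)\big),\qquad \mathcal U_j=\{y\in\Sigma_j:D_j(y)\ne0\}.$$

> **Algorithm 1. Rectification by camera $j$**
>
> 1. From the image lines, form the equations in $g_1,g_2\in\mathbb R^3$
> $$(g_1\cdot\ell_i)\cos\beta_i+(g_2\cdot\ell_i)\sin\beta_i=0,\qquad i\in B_j. \tag{2}$$
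> 2. If (2) has rank five, take a nonzero solution and let $G$ have rows $g_1$, $g_2$, $g_1\times g_2$.
> 3. Check whether, for one sign of the solution, $G^{-T}$ exists, is admissible, and turns the five headings into $\beta_i$. If so, apply it to the image points and return the centered and scaled result.
> 4. In every other case, return nothing.

Denote the output on an image $z$ by $R_j(z)$.

**Lemma 1.** (a) $R_j(z)=y$ if and only if $y\in\mathcal U_j$ and $z$ is equivalent to $(y,\beta)$. The map $R_j$ is smooth on an open domain.

(b) Let $W\subset\mathcal U_j$ be compact. There is a smooth $\Sigma_j$-valued map $\tilde R_j(y,\vartheta)$, defined for all $y\in\Sigma_j$ and all small $\vartheta$, such that $\tilde R_j(y,0)=y$ and
$$\tilde R_j(y,\vartheta)=R_j(y,\beta+\vartheta)$$
whenever either side is defined and belongs to $W$.

*Proof.* On the image $(y,\beta)$, with $d=\operatorname{Im}(e^{-\mathrm i\beta}y)$, system (2) reads
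$$(g_{22}-g_{11})\sin\beta_i\cos\beta_i+g_{12}\cos^2\beta_i-g_{21}\sin^2\beta_i-g_{13}d_i\cos\beta_i-g_{23}d_i\sin\beta_i=0 .$$
The five functions that appear span the same space as the columns in (1). Hence the rank is five exactly when $D_j(y)\ne0$. The solutions are then the multiples of $(g_1;g_2)=(I\ \,0)$.

If $\det G>0$ and the first two rows of $G$ are $\lambda(I\ \,0)$ with $\lambda>0$, then $G^{-T}$ acts as a positive scaling followed by a translation. Centering and scaling remove this action. Passing to an equivalent image only rescales the equations (2) and changes the unknowns by an invertible linear map. This proves the equivalence in (a). The tests in the algorithm are open conditions, and the kernel of a matrix of constant rank varies smoothly. This proves the rest of (a).

For (b), suppose that $R_j(y,\beta+\vartheta)=y'\in W$, and let $H$ map $(y',\beta)$ to $(y,\beta+\vartheta)$. The first two rows of $H^{-T}$ solve (2) for the lines of $(y',\beta)$, with $\beta+\vartheta$ in the trigonometric factors. Since $W$ is compact, for small $\vartheta$ these rows equal $\lambda((I\ \,0)+O(|\vartheta|))$. The orientation of the headings gives $\lambda>0$. So $H$ is a matrix $I+O(|\vartheta|)$ followed by a positive scaling and a translation, and $|y-y'|=O(|\vartheta|)$.

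Take a smooth cutoff $\varphi$ with compact support in $\mathcal U_j$, equal to one near $W$. Let $\tilde R_j$ be the normalization of $y+\varphi(y)\,(R_j(y,\beta+\vartheta)-y)$. If either $R_j$ or $\tilde R_j$ lies in $W$, then $y$ is within $O(|\vartheta|)$ of $W$. Thus $\varphi(y)=1$ and the two maps agree. ∎

The *regular configurations* are
$$\mathcal G=\{x\in\mathbb C^n:\ x_i\ne x_k\text{ for }i\ne k,\quad Q_j(e^{-\mathrm i\beta}x)\ne0\text{ for all }j\}.$$
The complement of $\mathcal G$ is the zero set of a complex polynomial. The set $\mathcal G$ is invariant under similarities, because a translation only adds combinations of the last three columns of (1) to the first two.

**Lemma 2.** For almost every $\beta$ we have $q\in\mathcal G$. If $x\in\mathcal G$, then $D_j(e^{-\mathrm it}[x]_j)$ has finitely many zeros in $[0,2\pi]$.

*Proof.* Put $u_i=e^{2\mathrm i\beta_i}$ and label $B_j$ as $1,\dots,5$. Column operations and row scalings show that $Q_j(e^{-\mathrm i\beta}q)$ is a nonzero multiple of $\det[q_iu_i,\,q_i,\,u_i,\,u_i^2,\,1]$. In this polynomial the coefficient of $u_3u_4u_5^2$ is $\pm(q_1-q_2)(q_3-q_4)\ne0$. This proves the first claim.

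If the trigonometric polynomial in the second claim were zero, $Q_j$ would vanish on the real span of the real and imaginary parts of $e^{-\mathrm i\beta}x$. It would then vanish on their complex span, contradicting $x\in\mathcal G$. ∎

From now on $\beta$ is fixed with $q\in\mathcal G$.

## IV. Ground robot control scheme

The scheme has two gains, $0<\varepsilon\le\gamma$, both small. Constants $C$ and those in $O(\cdot)$ never depend on these gains.

**Turning commands:** For each tree edge, the assigned camera computes the bit
$$\chi_k=1\ \text{ if }\ (\ell_{p(k)}\cdot X_k)(\ell_k\cdot X_{p(k)})>0,\qquad \chi_k=0\ \text{ otherwise}.$$
The turning rates are
$$\omega_1=1,\qquad \omega_k=1+\gamma(\delta_k-\pi\chi_k). \tag{3}$$
With $\phi_k=\arg(x_k-x_{p(k)})$, the bit is one exactly when $\sin(\theta_k-\phi_k)$ and $\sin(\theta_{p(k)}-\phi_k)$ have opposite signs.

Define the heading errors $\vartheta_i=(\theta_i-\beta_i)-(\theta_1-\beta_1)$. For the analysis we rotate the ground frame so that $\theta_1(0)=\beta_1$. Then $\theta_i=t+\beta_i+\vartheta_i$. On vectors with $\vartheta_1=0$, put
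$$(A\vartheta)_k=\vartheta_k-\vartheta_{p(k)},\qquad \|\vartheta\|=\max_k2^{-\operatorname{depth}(k)}|\vartheta_k| .$$
For $2\pi\gamma\le1$ this norm gives
$$\|(I-2\pi\gamma A)\vartheta\|\le(1-\pi\gamma)\|\vartheta\|. \tag{4}$$

Choose $\eta>0$ so that $\|\vartheta\|\le\eta$ implies $0<\theta_k-\theta_{p(k)}<\pi$ for all $k\neq 1$. In this region, away from the switching surfaces,
$$\chi_k=\lfloor(\theta_k-\phi_k)/\pi\rfloor-\lfloor(\theta_{p(k)}-\phi_k)/\pi\rfloor .$$
In terms of the sawtooth $\sigma(\alpha)=(\alpha\bmod\pi)-\pi/2$, law (3) becomes
$$\dot\vartheta_k=\gamma\big[-(A\vartheta)_k+\sigma(\theta_k-\phi_k)-\sigma(\theta_{p(k)}-\phi_k)\big]. \tag{5}$$
Along all solutions considered below, the arguments of $\sigma$ increase at rate $1+O(\gamma)$. The switching surfaces are therefore met on a null set of times.

**Lemma 3.** Let $\alpha,\alpha^*$ be absolutely continuous on $[0,2\pi]$, with $|\dot\alpha-1|,|\dot\alpha^*-1|\le g\le1/2$. Put $u=\sup|\alpha-\alpha^*|$. With all integrals over $[0,2\pi]$:

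(a) $\int|\sigma(\alpha)-\sigma(\alpha^*)|\le Cu$, and $|\int\sigma(\alpha)|\le Cg$.

(b) If $\alpha^*(2\pi)=\alpha^*(0)+2\pi$, then $\big|\int(\sigma(\alpha)-\sigma(\alpha^*))\big|\le C\big(gu+\int|\dot\alpha-\dot\alpha^*|\big)$.

*Proof.* The first integrand is at most $u$ unless $\alpha^*$ is within $u$ of $\pi\mathbb Z$, which happens for a time at most $Cu$. Comparison with $\alpha(0)+t$ gives the second bound in (a).

For (b), let $\Lambda$ be a periodic Lipschitz primitive of $\sigma$. Then
$$\int\sigma(\alpha)=\Lambda(\alpha(2\pi))-\Lambda(\alpha(0))-\int\sigma(\alpha)(\dot\alpha-1).$$
The boundary term vanishes for $\alpha^*$. For $\alpha$ its size is at most $C|\alpha(2\pi)-\alpha(0)-2\pi|\le C\int|\dot\alpha-\dot\alpha^*|$. Subtract the two identities and use (a). ∎

**Lemma 4.** For small $\gamma$ and $x\equiv q$, equation (5) has a $2\pi$-periodic solution $\vartheta^*$ with $\|\vartheta^*\|+\|\dot\vartheta^*\|\le C\gamma$.

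*Proof.* By Lemma 3(a), the difference $\zeta$ of two solutions satisfies $\int\|\dot\zeta\|\le C\gamma\sup\|\zeta\|$ over one period. Hence $\sup\|\zeta\|\le2\|\zeta(0)\|$, and the period map is single-valued and continuous. The same lemma gives $\vartheta(2\pi)=(I-2\pi\gamma A)\vartheta(0)+O(\gamma^2)$. By (4), the period map sends a ball of radius $C\gamma$ into itself. Brouwer's theorem gives a fixed point. ∎

For $x^*=aq+b\mathbf 1\in\mathcal T$, the corresponding periodic solution is $\vartheta^*(t-\arg a)$. We call it the *steady motion at $x^*$*.

**Nominal laws:** A *nominal law* is a family of smooth maps $F_j:\Sigma_j\to\mathbb C^{S_j}$ with
$$F_j(e^{\mathrm it}y)=e^{\mathrm it}F_j(y),\qquad F_j([q]_j)=0 .$$
With ideal downward-facing cameras and holonomic robots, it would produce the motion
$$\frac{d\bar x}{d\tau}=F(\bar x):=\sum_jF_j([\bar x]_j), \tag{6}$$
where each term is padded with zeros. The least-squares goals of [1] give the example
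$$F_j(y)=-\mu^{j}P_jy,\qquad 0<\mu\le1. \tag{7}$$

**Gating and ripple cancellation:** Fix a compact set $K\subset\mathcal G$. Choose a smooth gate $w_j\ge0$ with compact support in $\mathcal U_j$ such that
$$w_j(\mathrm iy)=w_j(y),\qquad \frac1{2\pi}\int_0^{2\pi}w_j(e^{-\mathrm it}[x]_j)\,dt=1\quad(x\in K). \tag{8}$$
To construct it, take a smooth nonnegative function of $D_j(y)D_j(\mathrm iy)$ that vanishes exactly on a small interval around zero. By Lemma 2 and compactness, its mean over each circle in (8) is bounded below. Multiply it by a smooth nonnegative function of that mean which equals the reciprocal on this range.

Apply Lemma 1(b) with $W=\operatorname{supp}w_j$, decreasing $\eta$ if necessary. Along the steady motion, the rectified view traces the closed curve
$$y_j^*(t)=\tilde R_j\big(e^{-\mathrm it}[q]_j,\vartheta^*(t)\big).$$
Both $y_j^*(t)-e^{-\mathrm it}[q]_j$ and $F_j(y_j^*(t))$ are obtained by inserting $\vartheta^*(t)$ into smooth functions of $(t,\vartheta)$ that vanish at $\vartheta=0$. By Lemma 4, their sizes and Lipschitz constants are $O(\gamma)$.

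It follows that $|y_j^*(t)-y_j^*(t')|\ge|t-t'|/2$ for $|t-t'|\le\pi$. So the restriction of $F_j$ to the curve is $O(\gamma)$-Lipschitz. A real Lipschitz function on a subset of a metric space extends with the same constant [20]. Applying this to each coordinate gives $\rho_j:\Sigma_j\to\mathbb C^{S_j}$ with
$$\rho_j(y_j^*(t))=F_j(y_j^*(t)),\qquad \sup|\rho_j|+\operatorname{Lip}\rho_j\le C\gamma. \tag{9}$$
This correction is computed at design time and involves no camera parameter.

**Speed commands:** If Algorithm 1 returns $\hat y$, camera $j$ sends robot $i\in S_j$ the speed
$$v_i^j=2\varepsilon\,w_j(\hat y)\operatorname{Re}\Big[e^{-\mathrm i\beta_i}\big(F_j(\hat y)-\rho_j(\hat y)\big)_i\Big]. \tag{10}$$
Otherwise it sends zero. The robot applies $v_i=\sum_jv_i^j$.

**Property 1.** The closed loop (3), (10) does not depend on the matrices $H_j(t)$.

*Proof.* The bits are invariant because $(H^{-T}\ell)\cdot(HX)=\ell\cdot X$. The rectified views are invariant by Lemma 1(a). ∎

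## V. Stability analysis

For $\|\vartheta\|<\eta$ and $x$ near $K$, we may substitute $\hat y=\tilde R_j(e^{-\mathrm it}[x]_j,\vartheta)$ in (10). This gives
$$\dot x=\varepsilon f(t,x,\vartheta),\qquad f=f_0+f_1 .$$
Here $f_0$ collects the terms $F_j$; it is smooth and independent of the gains. The part $f_1$ collects the terms $\rho_j$; its size and Lipschitz constant are $O(\gamma)$. By (9), $f$ vanishes along every steady motion. Also $f_0(t,x^*,0)=0$ for $x^*\in\mathcal T$.

The contribution of camera $j$ to entry $i$ of $f_0(t,x,0)$ is
$$w_j(e^{-\mathrm it}[x]_j)\Big(F_j([x]_j)_i+e^{2\mathrm i(t+\beta_i)}\,\overline{F_j([x]_j)_i}\Big).$$
The gate has period $\pi/2$ in $t$, so the second term has mean zero. Thus (8) gives
$$\frac1{2\pi}\int_0^{2\pi}f_0(t,x,0)\,dt=F(x)\qquad(x\in K). \tag{11}$$

We need two preliminary results. The first brings the headings close to lock.

**Lemma 5.** There is an open set $\Theta$ of heading errors, of full measure and depending only on the tree and on $\beta$, with the following property. For each compact $\Theta_0\subset\Theta$ there is $T_0$ such that, if $\gamma$ and $\varepsilon/\gamma$ are small, every solution starting in $K\times\Theta_0$ satisfies $\|\vartheta(t_0)\|\le\eta/4$ at some $t_0\in2\pi\mathbb Z$ with $0\le t_0\le T_0/\gamma$.

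*Proof.* During a time $T_0/\gamma$ the positions move by $O(T_0\varepsilon/\gamma)$, so the robots stay apart. During one revolution, $\vartheta$ and $\phi_k$ change by $O(\gamma)$. Write $\angle(u)$ for the distance from $u$ to $2\pi\mathbb Z$. The bit $\chi_k$ then equals one for a time $2\angle(\theta_k-\theta_{p(k)})+O(\gamma)$. Hence the values of $\vartheta$ at multiples of $2\pi$ follow an Euler scheme, with step $2\pi\gamma$ and local error $O(\gamma^2)$, for the Lipschitz system
$$\vartheta_k'=\delta_k-\angle(\delta_k+\vartheta_k-\vartheta_{p(k)}). \tag{12}$$
Near zero this is $\vartheta'=-A\vartheta$. Let $\Theta$ be the basin of zero. It is open, and compact subsets are attracted uniformly. Convergence of the Euler scheme gives the stated property.

It remains to show that $\Theta$ has full measure. The function $\delta_k-\angle(\delta_k+u)$ has two zeros on the circle: $0$, with slope $-1$, and $-2\delta_k$, with slope $+1$. Suppose that $\vartheta_{p(k)}\to0$. At large times, outside any given small neighborhoods of the zeros, $\vartheta_k$ moves toward $0$ at a speed bounded below. So it converges to one of the zeros.

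At most one initial value of $\vartheta_k$ leads to $-2\delta_k$, since the difference of two such solutions would eventually obey $u'=u$. Induction on the depth and Fubini's theorem finish the proof. ∎

The second result describes one revolution. Its error terms are proportional to the distance from a steady motion, which is what makes the final shape exact.

**Lemma 6.** Let $x(0)\in K$, $\|\vartheta(0)\|\le\eta/2$ and $x^*\in K\cap\mathcal T$. Let $\zeta(t)$ be $\vartheta(t)$ minus the steady motion at $x^*$, and put $E=|x(0)-x^*|+\|\zeta(0)\|$. For small $\gamma$, we have $|\dot x|\le C\varepsilon E$ on $[0,2\pi]$, and
$$\zeta(2\pi)=(I-2\pi\gamma A)\zeta(0)+O(\gamma^2E), \tag{13}$$
$$x(2\pi)=x(0)+2\pi\varepsilon F(x(0))+O\big(\varepsilon\gamma E+\varepsilon\|\zeta(0)\|\big). \tag{14}$$

*Proof.* Let $\bar E$ be the maximum of $|x-x^*|+\|\zeta\|$ on $[0,2\pi]$. Since $f$ is Lipschitz and vanishes on the steady motion, $|\dot x|\le C\varepsilon\bar E$.

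Each argument $\alpha$ of $\sigma$ in (5) differs from its steady counterpart $\alpha^*$ by at most $C\bar E$, for a suitable choice of branches. Lemma 3(a) gives $\int\|\dot\zeta\|\le C\gamma\bar E$. Consequently
$$\bar E\le2E,\qquad \|\zeta(t)-\zeta(0)\|\le C\gamma E,\qquad \int|\dot\alpha-\dot\alpha^*|\le C\gamma E .$$
Subtract the two instances of (5) and integrate. Lemma 3(b), with $g=C\gamma$, yields (13).

Along the steady headings $\vartheta-\zeta$, consider the map $x\mapsto f(t,x,\vartheta-\zeta)-f_0(t,x,0)$. It vanishes at $x^*$, and its size and local Lipschitz constant are $O(\gamma)$. Therefore
$$|f(t,x(t),\vartheta(t))-f_0(t,x(0),0)|\le C\big(\gamma|x(t)-x^*|+\|\zeta(t)\|+|x(t)-x(0)|\big).$$
The right side is at most $C(\gamma E+\|\zeta(0)\|)$. Integrating and using (11) gives (14). ∎

Call a nominal law *stabilizing* if, for some $M,\lambda>0$, every solution of (6) that starts near $q$ has a limit $\bar x_\infty\in\mathcal T$ and satisfies
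$$|\bar x(\tau)-\bar x_\infty|\le Me^{-\lambda\tau}\,\xi(\bar x(0)). \tag{15}$$
Its *regular basin* $\mathcal A$ consists of the points whose solutions stay in $\mathcal G$ and converge to a point of $\mathcal T$.

By similarity invariance, an estimate of the form (15) holds near every point of $\mathcal T$. Continuous dependence on initial data then shows that $\mathcal A$ is open. It also shows that solutions from a compact subset of $\mathcal A$ stay in a compact subset of $\mathcal A$ and satisfy (15) with common constants.

**Theorem 1 (transfer).** Assume C1–C2, and fix a stabilizing nominal law. Let $K_0\subset\mathcal A$ and $\Theta_0\subset\Theta$ be compact, and let $r_0>0$. There are gates $w_j$ and $c>0$ such that the following holds whenever $\gamma\le c$ and $\varepsilon\le c\gamma$.

For all admissible $H_j(t)$, along every solution of (3), (10) starting in $K_0\times\Theta_0$, the positions stay in a compact subset of $\mathcal G$ and converge exponentially to a point of $\mathcal T$. Moreover,
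$$\sup_{t\ge0}|x(t)-\bar x(\varepsilon t)|\le r_0,$$
where $\bar x$ solves (6) with $\bar x(0)=x(0)$.

*Proof.* By Property 1 we can ignore the cameras. We may take $K_0$ to be invariant under rotations. Choose $0<r\le r_0$ and compact sets $K_1\subset K\subset\mathcal A$ such that:

- $K_1$ contains the $r$-neighborhood of every nominal trajectory from $K_0$;
- $K$ contains the $r$-neighborhood of every nominal trajectory from $K_1$.

Build the gates for $K$, and let $M,\lambda$ be valid in (15) on $K_1$.

*One block of revolutions.* Fix $\kappa\in(0,1/2]$, and choose $T$ with $Me^{-\lambda T}\le\kappa/2$. A block consists of $N=\lceil T/(2\pi\varepsilon)\rceil$ revolutions. Suppose that it starts at $x^0\in K_1$. Let $\tilde x$ be the nominal solution from $x^0$, and let $x^*$ be its limit. Define $\zeta$ relative to $x^*$. Write $x^l,\zeta^l$ for the values after $l$ revolutions, and assume $\|\zeta^0\|\le\eta/3$. Put
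$$\xi_0=\xi(x^0),\qquad \mathcal E=\xi_0+\|\zeta^0\|,\qquad e_l=\max_{k\le l}|x^k-\tilde x(2\pi\varepsilon k)| .$$

As long as $e_l\le r$ and $\|\vartheta\|\le\eta/2$, Lemma 6 applies, with $|x^l-x^*|\le M\xi_0+e_l$. From (4) and (13),
$$\|\zeta^l\|\le(1-\gamma)^l\|\zeta^0\|+C\gamma(\xi_0+e_l). \tag{16}$$
The local Euler error along $\tilde x$ is $O(\varepsilon^2\xi_0)$, since $F(x^*)=0$. Hence (14) and (16) give
$$e_{l+1}\le(1+C\varepsilon)e_l+C\varepsilon\big(\gamma\xi_0+(1-\gamma)^l\|\zeta^0\|\big).$$
The discrete Gronwall inequality yields
$$e_l\le C_T\big(\gamma\xi_0+(\varepsilon/\gamma)\|\zeta^0\|\big)\le C_T\,c\,\mathcal E\qquad(l\le N). \tag{17}$$
For small $c$, (16) and (17) preserve both provisional bounds. They therefore hold throughout the block, and the positions stay within $(2M+1)\mathcal E$ of $x^0$.

At the end of the block,
$$\xi(x^N)\le\kappa\xi_0/2+C_Tc\,\mathcal E,\qquad \|\zeta^N\|\le\big(e^{-T/(2\pi c)}+Cc\big)\mathcal E .$$
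If $x^N\in K_1$, the nominal limit from $x^N$ is within $C\mathcal E$ of $x^*$. By Lemma 4, switching to its steady motion changes $\zeta$ by $O(\gamma\mathcal E)$. So, for small $c$, the next block starts with
$$\mathcal E'\le\kappa\mathcal E. \tag{18}$$

*Concatenation.* Put $\mathcal E_{\max}=\max_{K_1}\xi+\eta$. Choose $\kappa$ so that $(4M+5)\kappa\mathcal E_{\max}<r$ and $\kappa\mathcal E_{\max}\le\eta/3$. Then choose $T$, and finally $c$.

Start the first block at the time $t_0$ of Lemma 5. Up to that time, both the displacement and the elapsed slow time $\varepsilon t_0$ are $O(c)$. By (17) and continuous dependence, for small $c$ we have $|x(t)-\bar x(\varepsilon t)|\le\kappa\mathcal E_{\max}$ until the first block ends. From then on, $\bar x$ stays within $\kappa\mathcal E_{\max}$ of its limit.

By (18), the later blocks together displace $x$ by at most $2(2M+1)\kappa\mathcal E_{\max}$, provided that each starts in $K_1$. These bounds give $|x(t)-\bar x(\varepsilon t)|<r$, so by induction every block does start in $K_1$. Both $\xi$ and the displacement per block decay geometrically. Hence $x(t)$ converges exponentially to a point of $K$ at which $\xi=0$. Its entries are distinct, so it lies in $\mathcal T$. ∎

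It remains to find a nominal law with a large regular basin. The normalization of the views makes (7) nonlinear. With separated weights, however, it follows a sequence of linear flows.

**Lemma 7.** Assume C1–C2. Law (7) is stabilizing and conserves $\Pi\bar x$. There is an open set $\mathcal X\subset\mathbb C^n$ of full measure such that each compact subset of $\mathcal X$ lies in the regular basin for all sufficiently small $\mu$.

*Proof.* Let $s_j(x)$ be the norm of the centered view. System (6) is
$$x'=-\sum_j\mu^jP_jx/s_j(x).$$
It conserves $\Pi x$, and $|x|$ does not increase, so $s_j\le|x(0)|$. By C2, $\xi$ decreases at an exponential rate for as long as the solution exists. Near $q$ the $s_j$ then stay bounded below, which proves (15).

Let $N_0=\mathbb C^n$ and $N_k=\bigcap_{j\le k}\ker P_j$, with orthogonal projectors $\Pi_k$. Put $L_k=\Pi_{k-1}P_k\Pi_{k-1}$. Define the compact path
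$$\Gamma(x^0)=\bigcup_{k=1}^m\{e^{-\tau L_k}\Pi_{k-1}x^0:\ 0\le\tau\le\infty\}.$$
Its $k$th arc runs inside $N_{k-1}$ from $\Pi_{k-1}x^0$ to $\Pi_kx^0$. The set $\mathcal X=\{x^0:\Gamma(x^0)\subset\mathcal G\}$ is open.

Since $q\in\mathcal G\cap N_{k-1}$, the algebraic set $N_{k-1}\setminus\mathcal G$ has real codimension at least two in $N_{k-1}$. The union of the orbits of $e^{\tau L_k}$ through it is therefore null in $N_{k-1}$. Also, $\Pi x^0\notin\mathcal G$ only on a hyperplane. Thus $\mathcal X$ has full measure.

Let $x^0$ range over a compact subset of $\mathcal X$. The union of the paths $\Gamma(x^0)$ has a compact neighborhood in $\mathcal G$, on which the $s_j$ are bounded above and below. While the solution stays there, $u_k=(I-\Pi_k)x$ satisfies
$$\tfrac12\big(|u_k|^2\big)'\le-c_0\mu^k|u_k|^2+C\mu^{k+1}|u_k|$$
for some $c_0>0$. Hence $|u_k|=O(\mu)$ for $\tau\ge\tau_k:=\mu^{-k-1/2}$. Set $\tau_0=0$ and $u_0=0$.

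The vector $y=\Pi_{k-1}x$ has speed $O(\mu^k)$, so it moves by $O(\sqrt\mu)$ before time $\tau_{k-1}$. On $[\tau_{k-1},\tau_k]$ it obeys
$$y'=-\mu^kL_ky/s_k(x)+O(\mu^{k+1}).$$
The unperturbed propagator is a time change of $e^{-\tau L_k}$ and has norm at most one. So the accumulated error is $O(\sqrt\mu)$. After time $\tau_m$ we have $x=\Pi x^0+O(\mu)$.

The solution thus stays within $O(\sqrt\mu)$ of $\Gamma(x^0)$. For small $\mu$ it never leaves the chosen neighborhood, and it converges to $\Pi x^0\in\mathcal T$. ∎

We can now state the main result.

**Theorem 2.** Let the template have distinct points, and let the fixed views satisfy C1–C2. There is an open set $\Omega$ of initial poses, whose complement has measure zero, with the following property.

For every compact subset of $\Omega$ and every $r_0>0$, the parameters of the static law (3), (7), (10) can be chosen so that, for every initial state in that subset and all admissible camera signals $H_j(t)$:

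1. the positions converge exponentially to an exact copy $aq+b\mathbf 1$ of the template, with $a\ne0$, and the forward speeds tend to zero;
2. the distances between robots have a positive lower bound;
3. the final configuration is within $r_0$ of $\Pi x(0)$, the copy of the template closest to the initial positions.

*Proof.* Let $\Omega$ consist of the poses with $x\in\mathcal X$ and $\vartheta\in\Theta$. Choose $\mu$ by Lemma 7 and apply Theorem 1. The nominal limit is $\Pi x(0)$, and the speeds tend to zero by Lemma 6. ∎

### A. Stability under switching views

Near the target, the required dwell time does not grow as the gains decrease.

**Proposition 1.** Consider finitely many topologies satisfying C1–C2 whose co-visibility graphs contain a common spanning tree. Use this tree, common offsets valid for all the topologies, and law (7) with $\mu=1$. There are gates and constants $r,c,N_0>0$ with the following property. If $\gamma\le c$, $\varepsilon\le c\gamma$, and switches are at least $N_0$ revolutions apart, then from $|x(0)-q|+\|\vartheta(0)\|\le r$ the positions converge exponentially to a point of $\mathcal T$.

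*Proof.* Let $K$ be a compact, rotation-invariant neighborhood of $q$ that is regular for every topology. The steady motions are common to all the topologies. At the start of each revolution take $x^*=\Pi x$, and let the superscript $+$ denote values at the start of the next one.

The speed bound and (13) in Lemma 6 use only that $f$ is Lipschitz and vanishes on the steady motion. They remain valid when a switch occurs. Hence, in every revolution,
$$\|\zeta^+\|\le(1-\gamma)\|\zeta\|+C\gamma^2\xi,\qquad \xi^+\le(1+C_1\varepsilon)\xi+C_1\varepsilon\|\zeta\| .$$
In a revolution without a switch, (14) and C2 replace $1+C_1\varepsilon$ by $1-c_1\varepsilon$, with $c_1>0$.

Put $V=\xi+2C_1(\varepsilon/\gamma)\|\zeta\|$. For small $c$, we get $V^+\le(1+2C_1\varepsilon)V$ always, and $V^+\le(1-c_1\varepsilon/2)V$ without a switch. So $V$ decays geometrically when $N_0$ is large compared with $C_1/c_1$.

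Summing these inequalities bounds the total displacement by $C\varepsilon\sum(\xi+\|\zeta\|)\le C'V(0)$. For small $r$ and $c$, the hypotheses of Lemma 6 therefore persist, and the positions converge as claimed. ∎

## VI. Why the robots must keep turning

Consider any controller whose only measurements are the images. It may be centralized and may have clocks and memory.

**Proposition 2.** Let $n\ge3$. Suppose that the closed loop has a motion with $x(t)\equiv x^*\in\mathcal T$. Suppose also that at most one robot turns during this motion, or that headings are not measured. Then, for arbitrarily close initial poses and camera matrices, it has a motion whose positions are constant and outside $\mathcal T$.

*Proof.* In the first case, let robot 1 be the only robot that may turn. In both cases place the origin at $x_1^*$. For small real $s\ne0$, consider the homography
$$G_s(x)=\frac{x}{1+s\operatorname{Re}\big(\overline{(x_2^*-x_3^*)}\,x\big)} .$$
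It fixes the origin and has identity derivative there. It multiplies $x_2^*$ and $x_3^*$ by different factors, so $G_s(x^*)\notin\mathcal T$.

Replace each camera by $H_j(t)G_s^{-1}$. In the first case, apply $G_s$ to all the poses. The heading of robot 1 is unchanged, and the other headings remain constant. In the second case, apply $G_s$ to the positions only. Either way the measurements are unchanged. The controller issues the same commands, and these commands generate the new motion. ∎

Theorem 2 is consistent with the principle of [4]. A distorted formation can produce any single image of the desired motion, but it cannot keep doing so when the robots turn at the commanded rates.

## VII. Discussion and conclusion

Under the stated assumptions, a Euclidean formation needs no knowledge of the cameras.

- Tilt, vibration, zoom and calibration drift leave the ground trajectories unchanged, as long as the robots stay in view.
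- The robots need no sensors, and the cameras exchange no data.
- Five is the least view size for which a single image can determine a general shape together with the common heading. For $k\ge4$ robots these data have $2k-3$ parameters, while the image has $3k-8$ projective invariants.

*Limitations and open questions:* The scheme relies on accurate turning rates, flat ground and perspective imaging. We have not analyzed noise or carried out experiments. The gains depend on the chosen set of initial states, and the separated weights of Lemma 7 can make convergence slow. Visibility is assumed, and the switching result is only local. We do not know whether one fixed static law can converge from almost every initial state, or whether views of three or four robots suffice for a static law that does not rectify individual images.
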